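\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cp}[2]{\langle#1,#2\rangle}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}

\title{An elementary proof of the verification theorem\\
for an advertising model with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Gozzi and Marinelli for
an advertising problem with delays in the state and in the control. The noise
of the problem acts along one vector, which lies in the domain of the
generator. This reduces the theorem to a deterministic chain rule and a Taylor
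expansion in one real variable. No It\^o formula in Hilbert space is used, and
neither the generator nor the solution of the Hamilton-Jacobi-Bellman equation
is approximated. We assume a polynomial lower bound on the solution and, for
the sufficiency of the maximum condition, a uniform integrability property.
The original statement omits both conditions and is false without them. We
show that they follow from its conclusions, so that no case in which it holds
is lost.
\end{abstract}

\section{Introduction}
In this paper we give a new proof of the verification theorem of
\citet[Theorem~7]{GM}. The theorem concerns a stochastic version of the
goodwill model of \citet{NA}, in which past goodwill and past advertising both
enter the dynamics. After a change of state variable going back to
\citet{VK}, the problem takes place in a Hilbert space $X$, with state equation
\[
dY=(AY+Bz)\,ds+G\,dW_0 .
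\]
The theorem says that an \emph{integral solution} $v$ of the associated
Hamilton-Jacobi-Bellman (HJB) equation dominates the value function, and that
controls which maximize the Hamiltonian are optimal.

The difficulty is that It\^o's formula cannot be applied directly to
$v(s,Y(s))$. The time derivative of $v$ is only available on $D(A)$, the state
need not belong to $D(A)$, and $v_x$ need not belong to $D(A^*)$. The argument
in \citep{GM} is a sketch for bounded $A$. It replaces $v$ by classical
solutions of perturbed equations, as in \citet{GG}, and refers to Yosida
approximations for unbounded $A$. The closest complete result we know is
Theorem~1 of \citet{FRZ}, an It\^o formula which exploits the cancellation
between $v_t$ and $\cp{Ax}{v_x}$ and contains Proposition~\ref{prop:id} below
as a special case. Its proof mollifies the function in time, smooths the
function and the process with resolvents, applies It\^o's formula in Hilbert
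space, and removes the regularizations term by term.

Our proof uses the same cancellation, but only along deterministic
trajectories, where it is the ordinary chain rule. This is enough because
$G=(\sigma,0)$ belongs to $D(A)$. If the present value of the Brownian motion
is replaced by a real parameter $w$, the state becomes the solution of an
equation with no stochastic integral. Thus $v(s,Y(s))$ is obtained by inserting
a real Brownian motion into a function which is absolutely continuous in $s$
and twice differentiable in $w$, and Taylor's formula in $w$ gives the
fundamental identity. No operator or function is regularized, and there is no
trace term or infinite dimensional stochastic integral to pass to the limit.

The ingredients are classical. Solving an equation pathwise by removing the
noise goes back to \citet{Doss} and \citet{Sus}. Splitting an increment into a
time part and a noise part is the usual way to prove the It\^o-Wentzell
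formula, and it also underlies the functional calculus of \citet{Dup} and
\citet{CF}. Our contribution is to observe that here these devices replace the
whole approximation procedure. They rely on $G\in D(A)$, and do not give the
formula of \citep{FRZ} for general noise.

To take expectations one needs some integrability, which is not stated in
\citep{GM}. We assume a polynomial lower bound on $v$ and, for the sufficiency
of the maximum condition, uniform integrability of $v^+$ along the candidate
trajectory. Both hold whenever $v$ is the value function, and we prove that
both are forced by the conclusions of the theorem. All the data and all the
square integrable controls allowed in \citep{GM} are covered.

Other methods have been developed for less regular solutions, which we do not
treat. See \citet{GMas} for approximation of mild solutions, \citet{FG} for a
generalized Dynkin formula, \citet{FR} for a Fukushima decomposition, and
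\citet{dF} for viscosity solutions. The advertising model is studied further
by \citet{GMS}.

The paper is organized as follows. Section~\ref{sec:model} recalls the model,
and section~\ref{sec:hilbert} its Hilbert space form. Section~\ref{sec:det}
contains the deterministic chain rule. The verification theorem and its
consequence for feedbacks are proved in section~\ref{sec:ver}. In
section~\ref{sec:ex} we show that the two integrability conditions are
necessary, and give an example in which they fail.

\section{The goodwill model}\label{sec:model}
Fix a horizon $T>0$ and a maximal delay $r>0$. Let $W_0$ be a real Brownian
motion with completed natural filtration $(\F_s)$. The set $\U$ of controls
consists of the non-negative progressively measurable processes $z$ with
$\E\int_0^Tz(s)^2\,ds<\infty$. Given the histories of $y$ and $z$ on $[-r,0]$,
the goodwill $y$ evolves by
\begin{equation}\label{eq:sdde}
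\begin{split}
dy(s)=\Big[a_0y(s)&+\int_{-r}^0a_1(\xi)y(s+\xi)\,d\xi\\
&+b_0z(s)+\int_{-r}^0b_1(\xi)z(s+\xi)\,d\xi\Big]ds+\sigma\,dW_0(s),
\end{split}
\end{equation}
and the firm maximizes $\E[\varphi_0(y(T))-\int_0^Th_0(z(s))\,ds]$. As in
\citep{GM}, the standing assumptions are:
\begin{enumerate}
\item $a_0\le0$, $b_0\ge0$, $\sigma\in\R$, and $a_1,b_1\in L^2([-r,0])$ with
$b_1\ge0$;
\item $\varphi_0:\R\to\R$ is concave and has polynomial growth;
\item $h_0:\R_+\to\R$ is convex and $h_0(z)/z\to\infty$ as $z\to\infty$.
\end{enumerate}
In particular $\varphi_0$ is continuous and lies below an affine function, and
$qz-h_0(z)$ is bounded above in $z\ge0$ for each $q\in\R$.

\section{The problem in Hilbert space}\label{sec:hilbert}
On $X=\R\times L^2([-r,0])$, with elements $x=(x_0,x_1)$, consider the operator
\begin{gather*}
Ax=\big(a_0x_0+x_1(0),\;a_1x_0-x_1'\big),\\
D(A)=\{x\in X:\ x_1\in W^{1,2}([-r,0]),\ x_1(-r)=0\}.
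\end{gather*}
It generates a strongly continuous semigroup, namely the adjoint of the usual
semigroup of a linear delay equation. Put $B=(b_0,b_1)$ and $G=(\sigma,0)$,
regarded as vectors of $X$, and put $\varphi(x)=\varphi_0(x_0)$, $h=-h_0$. For
$(t,x)\in[0,T]\times X$ and $z\in\U$, the state is the continuous process
\begin{equation}\label{eq:state}
Y(s)=e^{(s-t)A}x+\int_t^se^{(s-u)A}Bz(u)\,du+\int_t^se^{(s-u)A}G\,dW_0(u),
\end{equation}
$t\le s\le T$. The objective and the value function are
\[
J(t,x;z)=\E\Big[\varphi(Y(T))+\int_t^Th(z(s))\,ds\Big],\qquad
V(t,x)=\sup_{z\in\U}J(t,x;z),
\]
and $z$ is optimal at $(t,x)$ if it attains the supremum. For a suitable $x$,
the first component $Y_0$ solves \eqref{eq:sdde}, see
\citep[Proposition~2]{GM}. We do not use this fact, since the verification
theorem is a statement about \eqref{eq:state}.

We now remove the stochastic integral. Write $W(s)=W_0(s)-W_0(t)$. Since
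$G\in D(A)$, the map $u\mapsto e^{(s-u)A}G$ is $C^1$ with derivative
$-e^{(s-u)A}AG$. Integration by parts and the fundamental theorem of calculus
give
\begin{align*}
\int_t^se^{(s-u)A}G\,dW_0(u)&=W(s)G+\int_t^sW(u)\,e^{(s-u)A}AG\,du,\\
G&=e^{(s-t)A}G-\int_t^se^{(s-u)A}AG\,du .
\end{align*}
Hence, almost surely, for all $s\in[t,T]$ and $w\in\R$, the process
$Y^w(s):=Y(s)+(w-W(s))G$ satisfies
\begin{equation}\label{eq:key}
Y^w(s)=e^{(s-t)A}(x+wG)+\int_t^se^{(s-u)A}\big[Bz(u)+(W(u)-w)AG\big]\,du .
\end{equation}
Taking $w=0$, we see that $Y$ depends on $z$ path by path, and that
\begin{equation}\label{eq:sup}
\sup_s|Y(s)|\le c\Big(|x|+\int_t^Tz(u)\,du+\sup_s|W(s)|\Big).
\end{equation}
So $\sup_s|Y(s)|$ is square integrable, and it has all moments if
$\int_t^Tz\,du$ is bounded. Since $\varphi(Y(T))^+$ is integrable and $h$ is
bounded above, $J$ takes values in $[-\infty,\infty)$. It is finite exactly
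when $\varphi(Y(T))$ and $\int_t^T|h(z)|\,du$ are integrable. Moreover, for some
constants $C$ and $m$,
\begin{equation}\label{eq:V}
-C(1+|x|)^m\le V(t,x)\le C(1+|x|).
\end{equation}
The lower bound comes from the control $z=0$. The upper bound follows from
$J(t,x;z)\le c'(1+|x|)+\E\int_t^T[c'z-h_0(z)]\,du$.

The Hamiltonian is $H_0(p)=\sup_{z\ge0}\{\cp{Bz}{p}+h(z)\}$. It is a finite
convex function of the real number $\cp{B}{p}$, hence continuous. The HJB
equation reads
\begin{equation}\label{eq:hjb}
v_t+\cp{Ax}{v_x}+F=0,\quad v(T,\cdot)=\varphi,\qquad
F:=\tfrac12\cp{v_{xx}G}{G}+H_0(v_x).
\end{equation}

\begin{defi}[{\citep[Definition~6]{GM}}]
A function $v:[0,T]\times X\to\R$ is an \emph{integral solution} of
\eqref{eq:hjb} if $v$ and its Fr\'echet derivatives $v_x$, $v_{xx}$ are
continuous on $[0,T]\times X$ and, for $t\in[0,T]$ and $x\in D(A)$,
\[
v(t,x)=\varphi(x)+\int_t^T\big[\cp{Ax}{v_x(s,x)}+F(s,x)\big]\,ds .
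\]
\end{defi}

For such a function $F$ is continuous on $[0,T]\times X$, and
$v_t=-\cp{Ax}{v_x}-F$ at every $x\in D(A)$. By density, $v(T,\cdot)=\varphi$ on
all of $X$.

\begin{rmk}
We have corrected two misprints of \citep{GM}. The value function is a
supremum, and the covariance operator is $Q=GG^*$, so that
$\operatorname{Tr}(Qv_{xx})=\cp{v_{xx}G}{G}$.
\end{rmk}

\section{Trajectories with no noise}\label{sec:det}
\begin{lem}\label{lem:chain}
Let $v$ be an integral solution, $x\in X$, $f\in L^1([t,T];X)$, and
$y(s)=e^{(s-t)A}x+\int_t^se^{(s-u)A}f(u)\,du$. Then, for $s\in[t,T]$,
\begin{equation}\label{eq:chain}
v(s,y(s))-v(t,x)=\int_t^s\big[\cp{f(u)}{v_x(u,y(u))}-F(u,y(u))\big]\,du .
\end{equation}
\end{lem}

\begin{proof}
If $x\in D(A)$ and $f$ is $C^1$, then $y$ is $C^1$, takes values in $D(A)$, and
$y'=Ay+f$ \citep[Corollary~4.2.5]{Pazy}. Write the increment
$v(s',y(s'))-v(s,y(s))$ as
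\[
\big[v(s',y(s'))-v(s',y(s))\big]+\big[v(s',y(s))-v(s,y(s))\big],
\]
divide by $s'-s$, and let $s'\to s$. The first quotient tends to
$\cp{Ay+f}{v_x}$ because $v_x$ is continuous. The second tends to
$-\cp{Ay}{v_x}-F$ because $y(s)\in D(A)$. The terms containing $A$ cancel, and
\eqref{eq:chain} follows.

Such pairs $(x,f)$ are dense in $X\times L^1$, and both sides of
\eqref{eq:chain} are continuous in $(x,f)$. Indeed, convergence of the data
gives uniform convergence of the trajectories. As the graph of the limit
trajectory is compact, the continuous functions $v$, $v_x$, $F$ converge
uniformly along them.
\end{proof}

\section{Verification and optimal feedbacks}\label{sec:ver}
Let $v$ be an integral solution. Given $(t,x)$ and $z\in\U$, set
\[
\Delta(s)=H_0\big(v_x(s,Y(s))\big)-\cp{Bz(s)}{v_x(s,Y(s))}-h(z(s))\ \ge\ 0 .
\]
We say that $z$ satisfies the \emph{maximum condition} if $\Delta=0$ for almost
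every $(s,\omega)\in[t,T]\times\Omega$. The two integrability conditions are:
\begin{itemize}
\item[(L)] there are $C,m\ge0$ such that $v(t,x)\ge-C(1+|x|)^m$ on
$[0,T]\times X$;
\item[(U)] the variables $v(\tau,Y(\tau))^+$, where $\tau$ ranges over the
stopping times with values in $[t,T]$, are uniformly integrable.
\end{itemize}
By \eqref{eq:sup}, condition (U) holds for every control if
$v(t,x)\le C(1+|x|)^2$ on $[0,T]\times X$.

\begin{thm}[Verification Theorem]\label{th:VT}
Let $v$ be an integral solution of \eqref{eq:hjb}.
\begin{itemize}
\item[(i)] If {\rm(L)} holds, then $v\ge V$ on $[0,T]\times X$.
\item[(ii)] If {\rm(L)} holds and $z\in\U$ satisfies the maximum condition and
{\rm(U)} at $(t,x)$, then $z$ is optimal at $(t,x)$ and $v(t,x)=V(t,x)$.
\item[(iii)] If $v=V$, then, with no further assumption, a control is optimal if
and only if it satisfies the maximum condition.
\end{itemize}
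\end{thm}

The proof rests on the process
\[
N(s)=v(s,Y(s))+\int_t^s\big[h(z(u))+\Delta(u)\big]\,du .
\]
The integrand equals $H_0(v_x)-\cp{Bz}{v_x}$, so it is integrable on almost
every path. We first show that $N$ is a local martingale, and then take
expectations.

We use the two limits on which the scalar It\^o formula is based
\citep[Chapter~IV]{RY}. If $K$ is a continuous adapted real process,
$t=s_0<\dots<s_n=s$ is the uniform partition, and
$\delta_j=W(s_{j+1})-W(s_j)$, then, in probability as $n\to\infty$,
\begin{equation}\label{eq:riemann}
\sum_jK(s_j)\,\delta_j\to\int_t^sK\,dW_0,\qquad
\sum_jK(s_j)\,\delta_j^2\to\int_t^sK\,du .
\end{equation}

\begin{prop}[Fundamental identity]\label{prop:id}
For every integral solution $v$ and every $z\in\U$, almost surely,
\[
N(s)=v(t,x)+\int_t^s\cp{G}{v_x(u,Y(u))}\,dW_0(u),\qquad t\le s\le T.
\]
\end{prop}

\begin{proof}
Put $\psi(s,w)=v(s,Y^w(s))$, so that $\psi(s,W(s))=v(s,Y(s))$. The derivatives
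$\psi_w=\cp{G}{v_x}$ and $\psi_{ww}=\cp{v_{xx}G}{G}$, where $v_x$ and $v_{xx}$
are evaluated at $(s,Y^w(s))$, are continuous in $(s,w)$. By \eqref{eq:key} and
Lemma~\ref{lem:chain}, for each $w$ the function $\psi(\cdot,w)$ is a primitive
of
\[
g(u,w)=\cp{Bz(u)+(W(u)-w)AG}{v_x(u,Y^w(u))}-F(u,Y^w(u)).
\]
Moving first $w$ and then $s$ on each interval of the partition, we obtain
\begin{align*}
v(s,Y(s))-v(t,x)={}&\sum_j\big[\psi(s_j,W(s_{j+1}))-\psi(s_j,W(s_j))\big]\\
&+\sum_j\int_{s_j}^{s_{j+1}}g(u,W(s_{j+1}))\,du .
\end{align*}
On each path, the arguments of $\psi$ and $g$ stay in the compact rectangle
$[t,T]\times[\min W,\max W]$. There $\psi_{ww}$ is uniformly continuous, so by
Taylor's formula the first sum is
\[
\sum_j\psi_w(s_j,W(s_j))\,\delta_j+\frac12\sum_j\psi_{ww}(s_j,W(s_j))\,\delta_j^2
+o(1)\sum_j\delta_j^2 .
\]
By \eqref{eq:riemann} it converges in probability to
$\int_t^s\cp{G}{v_x}\,dW_0+\frac12\int_t^s\cp{v_{xx}G}{G}\,du$, the derivatives
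now being evaluated at $(u,Y(u))$. On the same rectangle $g$ is continuous in
$w$ and bounded by a multiple of $1+z(u)$. By dominated convergence the second
sum tends to
\[
\int_t^sg(u,W(u))\,du=\int_t^s\big[\cp{Bz}{v_x}-\tfrac12\cp{v_{xx}G}{G}
-H_0(v_x)\big]\,du .
\]
Adding the two limits gives the identity for fixed $s$. Both sides are
continuous in $s$.
\end{proof}

\begin{lem}\label{lem:super}
If {\rm(L)} holds and $J(t,x;z)>-\infty$, then
\begin{equation}\label{eq:super}
\E[N(T)\mid\F_s]\le N(s),\qquad t\le s\le T.
\end{equation}
In particular,
\begin{equation}\label{eq:ineq}
J(t,x;z)+\E\int_t^T\Delta(s)\,ds\le v(t,x).
\end{equation}
\end{lem}

\begin{proof}
Inequality \eqref{eq:ineq} is the expectation of \eqref{eq:super} at $s=t$. To
prove \eqref{eq:super}, note that
\[
N\ge-C\big(1+\sup_s|Y(s)|\big)^m-\int_t^T|h(z)|\,du .
\]
If $m\le2$, or if $\int_t^Tz\,du$ is bounded, the right side is integrable. The
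local martingale $N$ is then a supermartingale by Fatou's lemma, and we are
done.

For $m>2$ we extend \eqref{eq:super} to all controls by switching $z$ off on
suitable sets. Suppose that controls $z_n$, with $z_n(s)\in\{0,z(s)\}$, coincide
with $z$ on almost every path for $n$ large, and that their terminal rewards
have a common integrable minorant. Since $|h(z_n)|\le|h(0)|+|h(z)|$, each
$J(t,x;z_n)$ is finite and the corresponding variables $N_n(T)$ also have a
common integrable minorant. Moreover $N_n=N$ for $n$ large. By the conditional
Fatou lemma, \eqref{eq:super} therefore passes from the $z_n$ to $z$. We use
this twice. Write
\[
Y_0(T)=\gamma+I(T),\qquad I(s)=\int_t^sk(u)z(u)\,du,\qquad
k(u)=(e^{(T-u)A}B)_0,
\]
where $\gamma$ is Gaussian and does not depend on the control. Let $I_n$ be
defined in the same way from $z_n$.

First let $\int_t^T|k|z\,du$ be bounded. Obtain $z_n$ by switching $z$ off when
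$\int_t^sz\,du$ reaches $n$. Then $z_n$ satisfies \eqref{eq:super}, and $I_n(T)$
is bounded uniformly in $n$. The polynomial growth of $\varphi_0$ gives the
minorant, so $z$ satisfies \eqref{eq:super}.

For general $z$, let $\tau$ be the first time at which $\int_t^s|k|z\,du=n$, with
$\tau=T$ if there is none. Put $z_n=z$ up to $\tau$. After $\tau$, put
$z_n=z\mathbf 1_{\{kI(\tau)<0\}}$ until $I_n$ reaches zero, and $z_n=0$ from then
on. After $\tau$ the process $I_n$ only moves towards zero, so
$\int_t^T|k|z_n\,du\le2n$ and the previous case applies to $z_n$. Also, $I_n(T)$
lies between $0$ and $I(T)$. For instance, if $I(\tau)>0$, then either
$I_n(T)=0$ or
\[
0<I_n(T)=I(\tau)-\int_\tau^Tk^-z\,du\le I(T).
\]
By concavity, $\min\{\varphi_0(\gamma),\varphi_0(Y_0(T))\}$ is the required
integrable minorant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:VT}]
(i) By \eqref{eq:ineq}, $J(t,x;z)\le v(t,x)$ for every $z\in\U$.

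(ii) Stop $N$ at $\tau_n=\inf\{s:|N(s)-v(t,x)|\ge n\}\wedge T$. Then
$\E N(\tau_n)=v(t,x)$ and $N(\tau_n)\to N(T)$. Since $\Delta=0$ and $h$ is bounded
above, (U) makes the variables $N(\tau_n)^+$ uniformly integrable. Fatou's lemma
and (i) give
\[
v(t,x)\le\E N(T)=J(t,x;z)\le V(t,x)\le v(t,x).
\]

(iii) If $v=V$, then \eqref{eq:V} gives (L), and also (U) for every control. So
the maximum condition is sufficient by (ii). Conversely, if $z$ is optimal, then
$J(t,x;z)=v(t,x)$ is finite, and \eqref{eq:ineq} forces $\Delta=0$.
\end{proof}

The result on feedbacks \citep[Theorem~8]{GM} follows under the same conditions.

\begin{thm}
Let $v$ be an integral solution satisfying {\rm(L)}, and let
$\Gamma:[0,T]\times X\to\R_+$ be a measurable map such that $\Gamma(s,p)$
maximizes $z\mapsto\cp{Bz}{p}+h(z)$. Suppose that
\[
dY=\big[AY+B\,\Gamma(s,v_x(s,Y))\big]\,ds+G\,dW_0,\qquad Y(t)=x,
\]
has a mild solution $Y^*$ which satisfies {\rm(U)}, and that
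$z^*(s)=\Gamma(s,v_x(s,Y^*(s)))$ belongs to $\U$. Then $z^*$ is optimal at
$(t,x)$.
\end{thm}

\begin{proof}
The state associated with $z^*$ is $Y^*$, and $\Delta=0$ by the choice of
$\Gamma$. Apply Theorem~\ref{th:VT}(ii).
\end{proof}

\section{The integrability conditions and an example}\label{sec:ex}
Conditions (L) and (U) hold for the explicit solution in
\citep[Section~6]{GM}, which is affine in $x$. More generally, they exclude no
case in which the conclusions of the theorem are true.

\begin{prop}
Let $v$ be an integral solution with $v\ge V$. Then {\rm(L)} holds. If moreover
$z\in\U$ satisfies the maximum condition and $J(t,x;z)=v(t,x)$, then {\rm(U)}
holds.
\end{prop}

\begin{proof}
The first claim follows from \eqref{eq:V}. For the second, $N(T)$ is integrable
with mean $v(t,x)$. By \eqref{eq:super}, $N(s)-\E[N(T)\mid\F_s]$ is a
non-negative local martingale. Its mean at $s=t$ is zero, so it vanishes
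identically. Therefore
\[
v(\tau,Y(\tau))=\E[N(T)\mid\F_\tau]-\int_t^\tau h(z)\,du,
\]
and these variables are uniformly integrable.
\end{proof}

Finally, we show that (i) and (ii) are false for arbitrary integral solutions,
with both delays present. Take
\begin{gather*}
r=\sigma=1,\qquad a_0=b_0=0,\qquad a_1(\xi)=4\pi\sin2\pi\xi,\qquad b_1=1,\\
\varphi_0=0,\qquad h_0(z)=z^2 .
\end{gather*}
Then $V=0$. Let $p(t)=(\cos2\pi t,\ \cos2\pi(\cdot-t))\in X$. We have
$\cp{B}{p(t)}=0$, and an integration by parts gives, for $x\in D(A)$,
\[
\cp{Ax}{p(t)}=2\pi x_0\sin2\pi t-2\pi\int_{-1}^0x_1(\xi)\sin2\pi(\xi-t)\,d\xi
=-\cp{x}{p'(t)} .
\]
Let $\theta$ be Tychonoff's solution of the heat equation
\citep[Section~7.1]{John}. It is smooth on $\R^2$ and satisfies
$\theta_s=\theta_{yy}$, $\theta(0,\cdot)=0$, and $\theta(s,0)=e^{-1/s^2}$ for
$s>0$. Define
\[
v(t,x)=\theta\Big(\frac12\int_t^T\cos^2(2\pi u)\,du,\ \cp{x}{p(t)}\Big).
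\]
Since $\cp{B}{v_x}=0$, we have $H_0(\pm v_x)=0$, with the supremum attained at
$z=0$. For $x\in D(A)$,
\[
v_t+\cp{Ax}{v_x}=-\tfrac12\cos^2(2\pi t)\,\theta_{yy}=-\tfrac12\cp{v_{xx}G}{G}.
\]
Thus $v$ and $-v$ are both integral solutions, and $v(t,0)>0=V(t,0)$ for $t<T$.
The solution $-v$ violates the conclusion of (i). The solution $v$ violates that
of (ii), although the control $z=0$ satisfies the maximum condition.

\end{document}
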